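\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Ham}{\mathcal{H}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\title{\LARGE \bf The Price of a Two-Sided Residual:\\
Lower Bounds on Certified Approximate Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified Approximate Reachability (CARe) encloses the value function of a reachable tube by verifying that the Hamilton-Jacobi residual of one network is small in absolute value. We show that this test can fail for every smooth network on problems that are easy to certify by other means. Our systems are time-invariant and have a single, minimizing input. For every small $\delta>0$ we give a planar system whose value function is enclosed to accuracy $\delta$ by two one-sided certificates: an affine function, and the same function plus one neuron. Yet no $C^1$ function obtains a valid CARe bound below $1/2-6\delta$, and an untrained guess obtains $1/2$. A failure of this kind can be planted near any point where a system has drift, two independent velocities and local accessibility, by changing only the speed in an arbitrarily small ball. These constructions have large Lipschitz constants. For a fixed, sufficiently large Lipschitz constant and value functions within $\delta$ of an affine function of unit slope, the best CARe bound is of exact order $\sqrt\delta$ in the worst case. Finally, on a family of growing dimension with the same one-neuron enclosure, even nonsmooth networks need superpolynomial size to reach $1/2-6\delta$, unless the polynomial hierarchy collapses.
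\end{abstract}

\section{Introduction}
Reachability analysis determines which states of a system can be driven into a target set, and it supports a safety argument only when its error is known. In the Hamilton-Jacobi (HJ) approach, the reachable tube is a sublevel set of a value function that solves a partial differential equation (PDE) in the viscosity sense~\cite{mitchell}. Since grids grow exponentially with the dimension, DeepReach~\cite{deepreach} replaces them by a neural network trained on the PDE residual.

Solanki et al.~\cite{care} equip such networks with an error bound. Their method, CARe, verifies that the terminal error is at most $\epsilon_1$ and that the absolute residual is at most $\epsilon_2$. It concludes that the network is within $\epsilon=\epsilon_1+\epsilon_2T$ of the value function on a horizon $T$, and then lowers $\epsilon$ by retraining on counterexamples. The authors point out that one region of high residual can make the bound conservative, and they respond by training against the maximum residual. We ask how much of this conservatism any training procedure can remove.

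Other work has mostly concerned what a small residual implies, such as convergence of DeepReach~\cite{hofgard} or error bounds for stationary equations~\cite{liu}. A one-sided residual inequality is enough for a one-sided bound. This underlies barrier certificates~\cite{prajna}, polynomial lower bounds on value functions~\cite{jones} and the neural subsolutions of ConDR~\cite{condr}. Gim et al.~\cite{gim} use separate upper and lower functions for stochastic reachability. Such a pair, which we call a \emph{bracket}, is our benchmark for CARe.

On the negative side, smoothing a kink can leave a residual of order one; see the discussion in~\cite{jimenez}, and~\cite{esteve} for a positive least-squares infimum in a conservation law. Smoothness of HJ solutions is also closely tied to reversibility in time~\cite{barron}. However, the basic obstruction, a peak of the value function that a smooth function cannot erode, defeats smooth brackets as well. We know of no earlier lower bound on residual certification for problems that \emph{have} tight smooth brackets. For time-invariant systems with one minimizing input, our contributions are:
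\begin{enumerate}
\item Near a point satisfying three nondegeneracy conditions, a local change of speed leaves the value function and its brackets almost intact. It forces every valid $C^1$ CARe bound up to almost half of the error made at that point by ignoring the dynamics (Theorem~\ref{thm:main}). The factor $1/2$ is optimal.
\item In an explicit planar system, a one-neuron bracket has accuracy $\delta$, while the best $C^1$ CARe bound is $1/2-O(\delta)$. If the Lipschitz constant of the dynamics is held at a large fixed value, the best bound is of order $\sqrt\delta$ (Theorem~\ref{thm:plane}). This is the worst possible order for nearly affine value functions (Proposition~\ref{prop:sqrt}).
\item In growing dimension, the gap between $\delta$ and $1/2-O(\delta)$ persists for nonsmooth networks of polynomial size, unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ (Theorem~\ref{thm:size}).
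\end{enumerate}
The idea of a bump that optimal trajectories avoid, but that a continuous family of trajectories must cross, comes from Aubry-Mather and converse KAM theory~\cite{bangert,herman}. There it rules out exact invariant graphs. We must rule out time-dependent approximate solutions whose error may far exceed the effect of the bump. We do so with a zigzag in time that collects the same small delay many times.

Sections~\ref{sec:setup} and~\ref{sec:cert} define the problem and the two kinds of certificate. Sections~\ref{sec:main}--\ref{sec:size} state the results, and Section~\ref{sec:case} evaluates them on two examples. The theorems are proved in the appendix.

\section{Problem Setup}\label{sec:setup}
Consider the system
\begin{equation}\label{eq:ode}
\dot x=f(x,d),\qquad x\in\R^m,\quad d\in\D,
\end{equation}
on $[0,T]$. The set $\D$ is compact, and $f$ is continuous, bounded by $C_1$ and $C_2$-Lipschitz in $x$. The target is $\{g\le0\}$, where $g$ is $C_g$-Lipschitz. The value function is
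\[
V(t,x)=\inf_{d(\cdot)}\ \min_{s\in[t,T]}g(\phi(s)),
\]
where $\phi$ is the trajectory of~\eqref{eq:ode} with $\phi(t)=x$. We identify the backward reachable tube with $\{V(0,\cdot)\le0\}$. This is the game of~\cite{care} with time-invariant dynamics and a maximizing player who has only one action, so our lower bounds also limit the general method.

Let $F(x)=\conv(\{0\}\cup f(x,\D))$. A \emph{path} is an absolutely continuous curve with $\dot\xi\in F(\xi)$ almost everywhere. Pausing only shortens the arc that a trajectory covers, so the relaxation theorem~\cite{aubin} gives
\begin{equation}\label{eq:dpp}
V(t,x)=\min_{\xi:\ \xi(t)=x}V(s,\xi(s)),\qquad V(T,\cdot)=g,
\end{equation}
for $t\le s\le T$, where the minimum is over paths. With $\Ham(x,p)=\min_{d\in\D}f(x,d)\cdot p$, the residual of a $C^1$ function $W$ is
\begin{align}
\Res[W]&=D_tW+\min\{0,\Ham(x,D_xW)\}\nonumber\\
&=D_tW+\min_{v\in F(x)}v\cdot D_xW.\label{eq:res}
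\end{align}
We write $B(z,r)$ for a closed Euclidean ball and $s_+=\max\{s,0\}$.

\section{Residual Certificates and Brackets}\label{sec:cert}
A \emph{certificate} on a domain $\X\subseteq\R^m$ is a $C^1$ function $W$, together with numbers $\epsilon_1,\epsilon_2\ge0$, such that
\begin{equation}\label{eq:cert}
|W(T,x)-g(x)|\le\epsilon_1,\qquad|\Res[W](t,x)|\le\epsilon_2
\end{equation}
on $[0,T]\times\X$. Its \emph{level} is $\epsilon=\epsilon_1+\epsilon_2T$. These are the two conditions that CARe verifies. We place no restriction on the size of $W$, on its derivatives, or on the ratio of $\epsilon_1$ to $\epsilon_2$.

The certificate is \emph{sound} if the conclusion of~\cite{care} holds, that is,
\begin{equation}\label{eq:sound}
|W-V|\le\epsilon_1+\epsilon_2(T-t)\quad\text{on }[0,T]\times\X.
\end{equation}
In that case $\{x\in\X:W(0,x)+\epsilon\le0\}$ is a certified under-approximation of the tube. Let $\epsilon^*$ be the infimum of the levels of sound certificates on $\X$.

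A \emph{bracket} on $\X$ is a pair of $C^1$ functions with
\[
\Res[\underline W]\ge0\ge\Res[\overline W],\qquad
\underline W(T,\cdot)\le g\le\overline W(T,\cdot)
\]
on $[0,T]\times\X$. Its level is $\frac12\sup(\overline W-\underline W)$. Every certificate yields the bracket $W\mp(\epsilon_1+\epsilon_2(T-t))$ of the same level, and both formats require four inequalities to be verified.

When $\X=\R^m$, every bracket satisfies $\underline W\le V\le\overline W$ (see Lemma~\ref{lem:greedy} and the lines after it), so every certificate is sound. On a smaller domain, paths may leave $\X$, which is why we make soundness explicit.

\section{Slowdowns That Defeat Certification}\label{sec:main}
For a bounded Lipschitz function $b\ge0$, define the \emph{slowdown}
\[
f_b(x,d)=\frac{f(x,d)}{1+b(x)},
\]
with value function $V_b$ and residual $\Res_b$. It has the same orbits as $f$. We call a state $z$ \emph{regular} if
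\begin{itemize}
\item[(R1)] $0\notin\conv f(z,\D)$;
\item[(R2)] $f(z,\D)$ contains two linearly independent vectors;
\item[(R3)] for all $x$ near $z$ and all $s>0$, the set of states reachable from $x$ within time $s$, and the set of states from which $x$ is reachable within time $s$, both have nonempty interior.
\end{itemize}
By Krener's theorem~\cite{krener}, (R3) holds if the fields $f(\cdot,d)$ are smooth near $z$ and their Lie algebra has rank $m$ at $z$.

\begin{thm}\label{thm:main}
Let $z^1,\dots,z^k$ be distinct regular states and let $\delta>0$. There are a smooth $b\ge0$, supported in $\bigcup_iB(z^i,\delta)$, and a smooth $\psi:[0,T]\times\R^m\to[0,\delta]$ with the following properties.
\begin{itemize}
\item[(i)] $V\le V_b\le V+\delta$.
\item[(ii)] If $(\underline W,\overline W)$ is a bracket for $f$ on some domain, and $D_t\overline W\le K$ there for some $K\ge0$, then $(\underline W,\overline W+K\psi)$ is a bracket for $f_b$ on that domain.
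\item[(iii)] Every certificate $W$ for $f_b$ of level $\epsilon$, on a domain containing $B(z^i,\delta)$, satisfies
\begin{equation}\label{eq:vacuous}
\max_{B(z^i,\delta)}W(0,\cdot)+(1+\delta)\epsilon\ge g(z^i)-\delta.
\end{equation}
If it is sound, then
\begin{equation}\label{eq:half}
\epsilon\ge\tfrac12\big(g(z^i)-V(0,z^i)\big)-\delta.
\end{equation}
\end{itemize}
\end{thm}

The bound $V_b\le g$ holds without any computation. Inequality~\eqref{eq:vacuous} says that, somewhere near each $z^i$, the certified upper bound $W+\epsilon$ is essentially no better. The perturbation is small in its support and in its effect on $V$, but $b$ and its Lipschitz constant are large.

Spreading the points $z^i$ over a region gives a statement about sets.

\begin{corollary}\label{cor:sets}
Let $S$ be a compact subset of the closure of the regular states, and let $\delta>0$. There is a slowdown satisfying (i) and (ii) with the following property. For every certificate of level $\epsilon\le1$ on a domain containing $S+B(0,\delta)$, the set $\{W(0,\cdot)+\epsilon\le0\}$ contains no ball $B(x,\delta)$ with $x\in S$ and $g(x)\ge\delta$.
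\end{corollary}
\begin{proof}
Let $\delta'=\delta/(3+C_g)$. Choose finitely many regular states within $\delta'$ of $S$ whose $\delta'$-balls cover $S$, and apply Theorem~\ref{thm:main} with $\delta'$. By~\eqref{eq:vacuous}, $B(x,2\delta')$ contains a point where $W(0,\cdot)+\epsilon\ge g(x)-(2+C_g)\delta'>0$.
\end{proof}

\section{Sharp Rates}\label{sec:rates}
\subsection{An Explicit Planar System}
Let $f(x,d)=(1,d)$ with $|d|\le1$, and let $g(x)=\frac12-x_1$. The value function is affine:
\[
U(t,x)=\tfrac12-x_1-(T-t).
\]
For $M,h>0$, we insert a row of slow patches centred on $Q=\{0\}\times4h\mathbb Z$:
\begin{equation}\label{eq:row}
b(x)=M\big(1-\dist_\infty(x,Q)/h\big)_+.
\end{equation}
Here $\dist_\infty$ is the distance in the maximum norm. Driving through the centre of a patch costs a delay of $\delta=Mh$. Consider the pair
\begin{equation}\label{eq:pair}
\underline W=U,\qquad\overline W=U+\delta\big(1-\tanh(x_1/h)\big).
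\end{equation}

\begin{thm}\label{thm:plane}
For the slowdown~\eqref{eq:row} and every $T$, the pair~\eqref{eq:pair} is a bracket of level $\delta$ on $\R^2$. Let $\X\supseteq[-1,1]^2$.
\begin{itemize}
\item[(a)] If $T=1$, $\delta\le\frac1{16}$, $M=1/\delta$ and $h=\delta^2$, then
\[
\tfrac12-6\delta\le\epsilon^*\le\tfrac12.
\]
\item[(b)] If $T=1$, $L\ge320$, $\delta\le1/L$, $M=\sqrt{L\delta}$ and $h=\sqrt{\delta/L}$, then $f_b$ is $\sqrt2L$-Lipschitz and
\[
\tfrac1{64}\sqrt{L\delta}\le\epsilon^*\le\tfrac12\sqrt{L\delta}.
\]
\item[(c)] If $\X=\R^2$, then for all $M$, $h$ and $T$,
\[
\epsilon^*\ge\frac{M}{2(M+8)}\,(T-8h-2\delta).
\]
\end{itemize}
\end{thm}

Part (c) gives one fixed system on which the CARe bound must grow linearly with the horizon, although the accuracy of~\eqref{eq:pair} does not depend on it.

The upper bound in (a) needs no training. For \emph{every} slowdown of this $f$, the function $g-(T-t)/2$ has residual $\frac12-\frac1{1+b}$, so it is a certificate of level $T/2$. All states are regular and $g-U(0,\cdot)=T$. Hence the factor $\frac12$ in~\eqref{eq:half} cannot be increased.

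\subsection{A Matching Upper Bound}
The square root in (b) is the largest loss possible for a nearly affine value function. This follows from an interpolation estimate of Landau type.

\begin{prop}\label{prop:sqrt}
For any system~\eqref{eq:ode}, let $W$ be $C^1$ with $|W-V|\le\delta$ on $[0,T]\times\R^m$. Suppose that $\Res[W]$ is $\Gamma$-Lipschitz for the metric $\max\{|t-\hat t|,|x-\hat x|/C_1\}$. Then $W$ is a certificate of level at most $3\delta+2T\sqrt{2\Gamma\delta}$.
\end{prop}

For affine $W$ with $|D_xW|=1$ we may take $\Gamma=C_1C_2$. Fix $T=1$, $C_1=\sqrt2$ and $C_2=\sqrt2L$, with $L\ge320$ and $\delta\le1/L$. Every problem whose value function is within $\delta$ of such a $W$ then has $\epsilon^*\le3\delta+4\sqrt{L\delta}$. The system in (b) belongs to this class, with $W=U+\delta$. The worst case over the class is therefore $\Theta(\sqrt{L\delta})$.

\section{Nonsmooth Networks}\label{sec:size}
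One may try to avoid these bounds by allowing kinks and checking~\eqref{eq:cert} in the viscosity sense. We use the trajectory form of the two viscosity inequalities~\cite[Ch.~4]{clarke} as the definition. A \emph{weak certificate} on an open set $\X$ is a continuous $W$ with $|W(T,\cdot)-g|\le\epsilon_1$ on $\X$ such that
\begin{itemize}
\item[(W1)] $W(s,\xi(s))+\epsilon_2s$ is nondecreasing along every path in $\X$;
\item[(W2)] from every $(t,x)\in[0,T]\times\X$ there is a path with $W(s,\xi(s))\le W(t,x)+\epsilon_2(s-t)$ for $s\in[t,T]$, for as long as it stays in $\X$.
\end{itemize}
The value function is a weak certificate of level zero, so the question now concerns size.

We say that a family $(W_n)$ has \emph{polynomial size} if there is a polynomial $p$ with two properties. First, $W_n$ is $2^{p(n)}$-Lipschitz. Second, for each $k$, a Boolean circuit of size $p(n+k)$ evaluates $W_n$ to within $2^{-k}$ at points with $k$-bit dyadic coordinates. On cubes of fixed side, this covers networks of any depth with polynomially many sine, $\tanh$, ReLU or max units and weights of polynomial bit length.

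\begin{thm}\label{thm:size}
Let $\delta\le\frac1{16}$ be a power of $\frac12$, and let $h=\delta^2$, $T=1$ and $g=\frac12-x_1$. There are systems of dimension $m=O(n^3)$, $n=1,2,\dots$, given by formulas of polynomial size, such that:
\begin{itemize}
\item[(i)] their speeds and Lipschitz constants in the maximum norm are bounded independently of $n$;
\item[(ii)] the pair~\eqref{eq:pair} is a bracket of level $\delta$ on $\R^m$ for each of them;
\item[(iii)] if they have a polynomial-size family of weak certificates of level at most $\frac12-6\delta$ on $(-2,2)^m$, then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.
\end{itemize}
\end{thm}

The inclusion in (iii) would collapse the polynomial hierarchy to its third level~\cite{yap}. The theorem concerns the existence of a small network, so it applies even when training and verification are free. Level $\frac12$ is again attained by $g-(1-t)/2$.

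\section{Case Studies}\label{sec:case}
\subsection{The Row of Patches}
Take $\delta=10^{-3}$ in Theorem~\ref{thm:plane}(a). The pair~\eqref{eq:pair} proves that the tube contains $\{x_1\ge-0.498\}$ and is contained in $\{x_1\ge-0.5\}$. In contrast, every sound $C^1$ certificate on $[-1,1]^2$ has level at least $0.494$. A counterexample-guided loop with a smaller threshold never returns a sound certificate, however large its smooth network is.

\subsection{The Double Integrator}
The case study of~\cite{care} uses $\dot x_1=x_2$, $\dot x_2=d$, with $g=x_1^2+x_2^2-\frac12$ and $T=1$. We take $|d|\le1$, consider the backward tube, and truncate $f$ and $g$ far from the origin.

Away from the truncation, every state with $x_2\ne0$ is regular, so Corollary~\ref{cor:sets} applies to any compact set there. The input $d=-1$ steers $z=(-\frac12,1)$ to the origin in unit time, which gives $g(z)-V(0,z)=\frac54$. Hence a change of speed inside $B(z,\delta)$ moves the value function by at most $\delta$ and forces $\epsilon^*\ge\frac58-\delta$ on any domain containing that ball. We claim no such bound for the unperturbed system.

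\section{Conclusions}
Training cannot in general remove the conservatism of CARe, even when the value function is almost affine. In our examples the loss comes from asking a single function to satisfy both residual inequalities, and it disappears when each inequality has its own function. This is a reason to train the upper and lower networks separately, although tight smooth brackets need not always exist. We have not extended Theorem~\ref{thm:main} to games in which both players have a choice, or to the variational-inequality residual of~\cite{deepreach}.

\appendix
We write $x=(x_1,x_\perp)$ and $f=(f_1,f_\perp)$. By~\eqref{eq:res}, every $C^1$ function $W$ and every path $\xi$ satisfy
\begin{equation}\label{eq:anypath}
\tfrac{d}{dt}W(t,\xi(t))\ge\Res[W](t,\xi(t))\quad\text{a.e.}
\end{equation}

\subsection{Greedy Fields}
The reverse inequality almost holds along a continuous flow. The construction is the standard one for control Lyapunov functions~\cite{artstein}.

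\begin{lemma}\label{lem:greedy}
Let $W$ be $C^1$, let $Z\subset\R^m$ be compact and let $\gamma>0$. There are $\alpha_0>0$ and a Lipschitz field $v$ on $\R\times\R^m$, with $v(t,x)\in[\alpha_0,1]\cdot\conv f(x,\D)$, such that
\begin{equation}\label{eq:greedy}
D_tW+v\cdot D_xW\le\Res[W]+\gamma\quad\text{on }[0,T]\times Z.
\end{equation}
\end{lemma}
\begin{proof}
At each point of $[0,T]\times Z$, some $(\alpha,d)\in(0,1]\times\D$ satisfies
\[
\alpha f(x,d)\cdot D_xW<\min\{0,\Ham(x,D_xW)\}+\gamma.
\]
The same pair works in a bounded neighbourhood of that point. Take a finite subcover, and add the complement of $[0,T]\times Z$ with an arbitrary pair. For a subordinate smooth partition of unity $(\chi_i)$, put $v=\sum_i\chi_i\alpha_if(\cdot,d_i)$.
\end{proof}

The integral curves of $v$ are paths. For a bracket on $\R^m$, \eqref{eq:dpp} and~\eqref{eq:anypath} give $\underline W\le V$. Applying~\eqref{eq:greedy} on a large ball and letting $\gamma\to0$ gives $V\le\overline W$.

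\subsection{The Zigzag Lemma}
Let $a,\rho,\Lambda,\ell,\Delta>0$, and consider the cylinder
\[
Z=\{|x_1|\le a,\ |x_\perp|\le\rho+3\Lambda a\}.
\]
A \emph{crossing} is a path in $Z$ from $\{x_1=-a\}$ to $\{x_1=a\}$. An \emph{entry point} is a point $y$ with $y_1=-a$ and $|y_\perp|\le\rho$. We call $Z$ a \emph{trap} for $f$ if the following two conditions hold.
\begin{itemize}
\item[(T1)] $f_1>0$ and $|f_\perp|\le\Lambda f_1$ on $Z\times\D$.
\item[(T2)] Each entry point $y$ has a point $q=q(y)$, with $q_1=0$ and $|q_\perp-y_\perp|\le\Lambda a$, such that every crossing through $q$ lasts at least $\ell+\Delta$. Moreover, the endpoint of every such crossing is reached from $y$ by a crossing of duration $\ell$.
\end{itemize}

\begin{lemma}\label{lem:zigzag}
Let $Z$ be a trap, and let $s\in(0,T]$ satisfy $2\Lambda as\le\rho\Delta$. Every certificate on a domain containing $Z$ satisfies
\begin{equation}\label{eq:zig1}
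\max_ZW(T-s,\cdot)\ge\min_Zg-\epsilon_1-\epsilon_2s\Big(1+\frac{2\ell}\Delta\Big).
\end{equation}
If it is sound, then
\begin{equation}\label{eq:zig2}
\min_Zg-\max_ZV(T-s,\cdot)\le2\epsilon_1+2\epsilon_2s\Big(1+\frac\ell\Delta\Big).
\end{equation}
\end{lemma}
\begin{proof}
Fix $\gamma>0$, take $v$ from Lemma~\ref{lem:greedy}, and put $\eta=\epsilon_2+\gamma$.

\textbf{Part I: Prescribing the exit time.}
Let $y$ be an entry point and let $\sigma\in\R$. On $\R\times Z$, the component $v_1$ has a positive lower bound, and $|v_\perp|\le\Lambda v_1$. The integral curve of $v$ through $(\sigma,q(y))$ therefore contains a crossing, on which $|x_\perp|\le\rho+2\Lambda a$. Its exit time $e(\sigma)$ is continuous in $\sigma$ by transversality, and $e(\sigma)-\sigma$ is bounded. Hence $e$ takes every real value.

\textbf{Part II: The zigzag.}
Start with $y^0=(-a,0)$ and $e_0=T$. Given an entry point $y^j$ and a time $e_j>T-s$, use Part I to choose an integral curve $\xi_j$ of $v$ through $q(y^j)$ that exits at time $e_j$. Let $w^j$ be its exit point, and let it enter $Z$ at time $t_{j+1}$ at the point $y^{j+1}$. If $t_{j+1}\le T-s$, stop and set $N=j$. Otherwise put $e_{j+1}=t_{j+1}+\ell$.

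By (T2), $e_{j+1}\le e_j-\Delta$. Every index that occurs thus satisfies $T-s<e_j\le T-j\Delta$, so $j<s/\Delta$. It follows that $|y^j_\perp|\le2\Lambda aj\le\rho$. So $y^j$ is an entry point, the construction is well defined, and it stops with $N<s/\Delta$.

\textbf{Part III: Summation.}
Let $j<N$. Applying~\eqref{eq:greedy} along $\xi_j$ gives
\[
W(e_j,w^j)\le W(t_{j+1},y^{j+1})+\eta(e_j-t_{j+1}).
\]
By (T2), a crossing of duration $\ell$ joins $y^{j+1}$ to $w^{j+1}$. Start it at time $t_{j+1}$. Then~\eqref{eq:anypath} gives
\[
W(t_{j+1},y^{j+1})\le W(e_{j+1},w^{j+1})+\eta\ell.
\]
The first estimate uses the upper residual bound and the second uses the lower one. Since they concern the same function, we can add them:
\[
W(e_j,w^j)\le W(e_{j+1},w^{j+1})+\eta(e_j-e_{j+1}+2\ell).
\]
On the last curve, with $x^*=\xi_N(T-s)\in Z$,
\[
W(e_N,w^N)\le W(T-s,x^*)+\eta(e_N-T+s).
\]
Summing yields $W(T,w^0)\le W(T-s,x^*)+\eta(s+2N\ell)$. Now use $W(T,w^0)\ge g(w^0)-\epsilon_1$ and $N<s/\Delta$, and let $\gamma\to0$. This proves~\eqref{eq:zig1}, and~\eqref{eq:zig2} follows from~\eqref{eq:sound}.
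\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We work in disjoint balls around the points $z^i$, and describe the construction for one point $z$. Put $G=g(z)-V(0,z)\ge0$.

\textbf{Part I: Local geometry.}
Translate $z$ to the origin. By (R1), after a rotation there are $\nu>0$ and $\rho\le\delta/8$ such that $f_1\ge\nu$ on $B\times\D$, where $B=B(0,8\rho)$. The slopes $P(x,d)=f_\perp/f_1$ are bounded there by $\Lambda=C_1/\nu$. By (R2), $P(0,d_1)\ne P(0,d_2)$ for some $d_1,d_2\in\D$.

Shrink $\rho$ so that (R3) holds on $B$, and so that $g$ and $V(0,\cdot)$ stay within $\delta/4$ of their values at $z$. We may also assume that, for some unit vector $u$ and some $\mu>0$,
\begin{equation}\label{eq:spread}
u\cdot\big(P(x,d_1)-P(\hat x,d_2)\big)\ge2\mu\quad(x,\hat x\in B).
\end{equation}
Fix a smooth $\chi:\R^m\to[0,1]$ that is supported in $B$ and equals $1$ on $B(0,4\rho)$.

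A \emph{route} is a Lipschitz graph over the $x_1$-axis, contained in $B$, whose slope lies in $\conv P(x,\D)$ almost everywhere. Every path in $B$, for $f$ or for a slowdown of $f$, traces a route. Conversely, $\nu(1,P(x,d))\in F(x)$ and $F(x)$ is convex. So every route is traced by a path for $f$ with $\dot x_1=\nu$.

The number $\Delta>0$ will be fixed in Part IV, in terms of the data chosen so far. Given $\Delta$, choose $a$ so small that, with $\ell=2a/\nu$,
\begin{equation}\label{eq:params}
\begin{gathered}
Z\subset B(0,4\rho),\qquad2\Lambda aT\le\rho\Delta,\\
\ell\le\Delta,\qquad(2+G)\ell\le\delta\Delta.
\end{gathered}
\end{equation}

\textbf{Part II: Placing the patches.}
Let $\Sigma=\{x_1=0\}$. We claim that there are a finite set $Q\subset\Sigma$ and $R>0$ with the following property. Each entry point $y$ has a point $q(y)\in Q$ such that routes in $Z$ lead from $y$ to every point of $\Sigma\cap B(q(y),R)$.

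Fix $y$. In the next three uses of (R3), take times shorter than $a/(3C_1)$, so that the trajectories from entry points stay in $Z\cap\{x_1<0\}$. First, $y$ reaches every point of a nonempty open set $O_1$. Pick $y^*\in O_1$. Second, for a sufficiently short time, (R3) gives a nonempty open set $O_2\subset O_1$ of states that reach $y^*$. An input that steers $y$ into $O_2$ does the same for all entry points near $y$, so all of these reach $y^*$. Third, $y^*$ reaches every point of a nonempty open set $O_3$.

A constant input carries $O_3$ to $\Sigma$. The image is relatively open, because points of $\Sigma$ near an image point flow backward into $O_3$. Thus all entry points near $y$ reach a common disc in $\Sigma$. Compactness of the set of entry points proves the claim.

Discard unused points of $Q$. The slope bound gives $|q(y)_\perp-y_\perp|\le\Lambda a$. Shrink $R$ so that $R\le\mu a$ and distinct points of $Q$ are at least $2R$ apart. Choose $r>0$ with $(1+\Lambda)r<R$. As $\mu\le\Lambda$, we have $r<a$, and the balls $B(q,r)$ lie in $Z$. Put
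\[
M=C_1(\ell+\Delta)/r.
\]
Let $b:\R^m\to[0,M]$ be smooth, supported in $\bigcup_{q\in Q}B(q,r)$, and equal to $M$ on each $B(q,r/2)$.

\textbf{Part III: $Z$ is a trap for $f_b$.}
Condition (T1) holds because a slowdown does not change slopes. Let $y$ be an entry point, and consider a crossing through $q=q(y)$. It travels a distance of at least $r$ inside $B(q,r/2)$, at speed at most $C_1/M$. It therefore lasts at least $\ell+\Delta$.

Let $w$ be its endpoint. For $\lambda\in[0,a]$ and $i\in\{1,2\}$, follow its route backward from $w$ to $\{x_1=\lambda\}$. Then continue backward with the constant input $d_i$ to a point $p_i(\lambda)\in\Sigma$. These routes lie in $Z$, since $|w_\perp|\le\rho+2\Lambda a$. Each $p_i$ is continuous, and $p_i(0)=q$. By~\eqref{eq:spread},
\[
|p_1(a)-p_2(a)|\ge2\mu a\ge2R.
\]
Hence some $p=p_i(\lambda)$ satisfies $|p-q|=R$.

By Part II, there is a route from $y$ to $p$, and so there is one from $y$ through $p$ to $w$. The point $p$ is at distance at least $R$ from all of $Q$. Where $|x_1|\le r$, the route is therefore at distance at least $R-\Lambda r>r$ from $Q$. So $b$ vanishes on the whole route, and traversing it with $\dot x_1=\nu$ gives a crossing for $f_b$ of duration $\ell$. This proves (T2).

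\textbf{Part IV: Proof of (i) and (ii).}
Choose a smooth $\bar b:\R\to[0,\infty)$ with $\bar b=M$ on $[-r,r]$ and $\int\bar b\le3Mr\le6C_1\Delta$. Define
\[
\tau(x)=\frac{\chi(x)}\nu\int_{x_1}^\infty\bar b(s)\,ds.
\]
We have $\chi(x)\bar b(x_1)\ge b(x)$, and $f_1\ge\nu$ on the support of $\chi$. Hence, on $\R^m\times\D$,
\begin{equation}\label{eq:tau}
0\le\tau\le\kappa,\qquad f\cdot D_x\tau\le\kappa-b,
\end{equation}
where $\kappa=6C_1\Delta\nu^{-1}\max\{1,C_1\|D_x\chi\|_\infty\}$. This number does not depend on $a$, $Q$ or $r$.

From now on, let $b$, $\tau$ and $\kappa$ denote the sums over the $k$ points, for which~\eqref{eq:tau} still holds. Fix the numbers $\Delta$ so that
\[
\kappa(1+T)\max\{1,2C_gC_1\}\le\delta,
\]
and put $\psi=\tau+\kappa(T-t)$.

Every path for $f_b$ is a path for $f$, so $V_b\ge V$. Conversely, let $\phi$ be a trajectory of $f$ on $[t,s]\subseteq[0,T]$. Under $f_b$, the same arc takes the additional time $\int_t^sb(\phi)$, which is at most $\kappa(1+T)$ by~\eqref{eq:tau}. By time $T$, the slowed trajectory has thus come within $C_1\kappa(1+T)$ of $\phi(s)$. This gives $V_b\le V+\delta/2$, which proves (i).

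For (ii), $\Res_b[\underline W]\ge\Res[\underline W]\ge0$, and the terminal inequalities persist because $\psi\ge0$. Let $A=\overline W+K\psi$ and $c=D_t\overline W$, so that $D_tA=c-K\kappa$. Where $c\le0$, we have $\Res_b[A]\le D_tA\le0$. Where $c>0$, the inequality $\Res[\overline W]\le0$ gives $\Ham(x,D_x\overline W)\le-c$. Then~\eqref{eq:tau} yields
\begin{align*}
(1+b)\Res_b[A]&\le(1+b)(c-K\kappa)-c+K(\kappa-b)\\
&=b\,(c-K-K\kappa)\le0.
\end{align*}

\textbf{Part V: Proof of (iii).}
Apply Lemma~\ref{lem:zigzag} to $f_b$ with $s=T$. Inequality~\eqref{eq:vacuous} follows from~\eqref{eq:zig1} and~\eqref{eq:params}. For a sound certificate, \eqref{eq:zig2} and $V_b\le V+\delta/2$ give
\[
G-\delta\le2\epsilon(1+\ell/\Delta).
\]
If $2\epsilon\ge G$, then~\eqref{eq:half} is immediate. Otherwise $2\epsilon\ge G-\delta-G\ell/\Delta\ge G-2\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plane}}
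\begin{proof}
\textbf{Part I: The bracket and the upper bounds.}
We have $\Res_b[U]=b/(1+b)\ge0$. Since $\sech^2s\ge(1-s^2)_+\ge(1-|s|)_+$ and $b\le M(1-|x_1|/h)_+$,
\[
\Res_b[\overline W]=1-\frac{1+M\sech^2(x_1/h)}{1+b}\le0.
\]
Thus~\eqref{eq:pair} is a bracket of level $\delta$, and $U\le V_b\le U+2\delta$. The upper bound in (a) was shown in Section~\ref{sec:rates}. For the one in (b), $0\le\Res_b[U]\le M$, so $U+M(1-t)/2$ is a certificate of level $M/2$ on $\R^2$.

\textbf{Part II: The trap.}
Take $a=4h$, $\Lambda=1$, $\ell=8h$, $\Delta=Mh$ and any $\rho>0$. For an entry point $y$, choose $q\in Q$ with $|q_2-y_2|\le2h$. On a crossing through $q$ we have $|x_2-q_2|\le|x_1|$, and hence $b\ge M(1-|x_1|/h)_+$. Its duration is at least $\int(1+b)\,dx_1\ge8h+Mh$.

Let $w$ be its endpoint, so that $|w_2-q_2|\le4h$. Put $p=(0,q_2+2h)$ if $w_2\ge q_2$, and $p=(0,q_2-2h)$ otherwise. The segments from $y$ to $p$ and from $p$ to $w$ have slopes in $[-1,1]$. Where $|x_1|\le h$, they satisfy $|x_2-p_2|\le h$, so $x_2$ is at least $h$ away from $4h\mathbb Z$. Thus $b=0$ on both segments, and they form a crossing of duration $8h$. So $Z$ is a trap.

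\textbf{Part III: The lower bounds.}
For $0<s\le\min\{T,\rho M/8\}$, inequality~\eqref{eq:zig2} gives
\begin{equation}\label{eq:planar}
s-8h-2\delta\le2\epsilon_1+2\epsilon_2s(1+8/M).
\end{equation}
Taking $\rho$ large and $s=T$ proves (c). In (a) and (b) we take $\rho=\frac12$. Then $Z\subset[-1,1]^2$, because $h\le\frac1{24}$.

In (a) we have $M\ge16$, so $s=1$ is allowed. Then $2\epsilon(1+8\delta)\ge1-3\delta$, which gives $2\epsilon\ge1-11\delta$.

In (b) we have $M\le1$, and we take $s=M/16$. Then $s(1+8/M)\le1$ and $8h+2\delta\le10h=10M/L\le M/32$. So~\eqref{eq:planar} gives $2\epsilon\ge M/32$. Finally, $b$ has Lipschitz constant $M/h=L$ and $|f|\le\sqrt2$, so $f_b$ is $\sqrt2L$-Lipschitz.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sqrt}}
\begin{proof}
We may assume $\Gamma,\delta>0$. Fix $(t,x)$ and put $c=\Res[W](t,x)$. For $s\in(0,T]$, choose an interval $[t_1,t_1+s]\subseteq[0,T]$ containing $t$. Along every path from $(t_1,x)$, the residual stays within $\Gamma s$ of $c$ on this interval. By~\eqref{eq:anypath} and Lemma~\ref{lem:greedy}, the number
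\[
\inf_\xi W(t_1+s,\xi(t_1+s))-W(t_1,x)
\]
lies between $s(c-\Gamma s)$ and $s(c+\Gamma s)$. By~\eqref{eq:dpp}, its absolute value is at most $2\delta$. Hence $|c|\le2\delta/s+\Gamma s$. The choice $s=\min\{T,\sqrt{2\delta/\Gamma}\}$ shows that we may take $\epsilon_2=2\delta/T+2\sqrt{2\Gamma\delta}$ and $\epsilon_1=\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}
\begin{proof}
\textbf{Part I: The systems.}
A literal is a pair $(i,\sigma)\in\{1,\dots,n\}\times\{\pm1\}$, and a clause $C$ is an ordered triple of literals. There are $N=(2n)^3$ clauses, and $\omega\in\{0,1\}^N$ encodes the formula consisting of those with $\omega_C=1$. For $y\in\R^n$ and $\omega\in\R^N$, define
\begin{align*}
\varphi_{(i,\sigma)}(y)&=\min\{1,\ 1-\sigma\sin(\pi y_i/(2h))\},\\
\Phi(y,\omega)&=\max_C\ \min\Big\{(\omega_C)_+,\ \min_{\lambda\in C}\varphi_\lambda(y)\Big\}\in[0,1].
\end{align*}
The state is $x=(x_1,y,\omega)$. The system is the slowdown of $f=(1,d,0)$, $d\in[-1,1]^n$, by
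\[
b(x)=\delta^{-1}(1-|x_1|/h)_+\,\Phi(y,\omega).
\]
In the maximum norm, $f_b$ is bounded by $1$ and is $O(\delta^{-3})$-Lipschitz, which proves (i). Part I of the proof of Theorem~\ref{thm:plane}, with $M=1/\delta$, proves (ii).

Let $\omega\in\{0,1\}^N$. If $\sigma\in\{\pm1\}^n$ satisfies the formula, then $\Phi(\cdot,\omega)$ vanishes on $h\sigma+4h\mathbb Z^n$. If the formula is unsatisfiable, then for every $y$ the signs of the numbers $\sin(\pi y_i/(2h))$, with ties broken arbitrarily, falsify one of its clauses. In that case $\Phi(\cdot,\omega)\equiv1$.

Let $W$ be a weak certificate of level $\epsilon\le\frac12-6\delta$. For $t\in[0,1-6h]$ and $y\in[-1,1]^n$, put
\[
J_\omega(t,y)=W(t,-3h,y,\omega)-W(t+6h,3h,y,\omega).
\]
All paths used below stay in $(-2,2)^m$.

\textbf{Part II: If the formula is satisfiable, then $J_\omega\le3h$.}
Given $y$, choose a zero $y^*$ of $\Phi(\cdot,\omega)$ with $|y^*-y|_\infty\le2h$. The function $b$ vanishes on the polygon through $(-3h,y)$, $(-h,y^*)$, $(h,y^*)$ and $(3h,y)$, with $\omega$ fixed. This polygon is a path of duration $6h$. By (W1), $J_\omega(t,y)\le6h\epsilon_2\le3h$.

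\textbf{Part III: If it is unsatisfiable, then $\max J_\omega>6h$.}
Suppose that $J_\omega\le6h$ everywhere. We construct points $X_j=(t_j,-3h,y^j,\omega)$, starting from $t_0=0$ and $y^0=0$. Follow the path that (W2) provides from $X_j$. If it reaches $x_1=3h$ at a time $e\le1$, let $y^{j+1}$ be its $y$-coordinate at that time, and set $t_{j+1}=e-6h$. Otherwise stop.

Since $\Phi\equiv1$, each passage takes at least $6h+\delta$, so $t_{j+1}\ge t_j+\delta$. There are therefore at most $1/\delta$ passages, and $|y^j|_\infty\le6h/\delta\le1$ throughout. By (W2) and the assumed bound on $J_\omega$,
\[
W(X_{j+1})\le W(X_j)+\epsilon_2(t_{j+1}-t_j)+9h.
\]
The last path has $x_1\le3h$ at time $1$, where $W\ge\frac12-3h-\epsilon_1$. Summing gives
\[
W(X_0)\ge\tfrac12-3h-9\delta-\epsilon.
\]
On the other hand, the trajectory from $X_0$ with $d=0$ ends at $x_1=1-3h-\delta$. So (W1) gives
\[
W(X_0)\le-\tfrac12+3h+\delta+\epsilon.
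\]
Hence $2\epsilon\ge1-10\delta-6\delta^2>1-12\delta$, a contradiction.

\textbf{Part IV: Short witnesses of unsatisfiability.}
Suppose that the certificates have polynomial size. On input $\omega$, a nondeterministic circuit guesses a dyadic point $(t,y)\in[0,1-6h]\times[-1,1]^n$ with polynomially many bits. It computes $J_\omega(t,y)$ to within $h/2$, and accepts if the result exceeds $4h$.

By Part II, it never accepts a satisfiable formula. For an unsatisfiable formula, Part III and the Lipschitz bound give a dyadic point with $J_\omega>5h$, so it accepts. Thus the $\mathsf{coNP}$-complete problem of 3-CNF unsatisfiability lies in $\mathsf{NP/poly}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{mitchell} I.~M. Mitchell, A.~M. Bayen, and C.~J. Tomlin. A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games. \emph{IEEE Trans. Automat. Control}, 50(7), 2005.
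\bibitem{deepreach} S.~Bansal and C.~J. Tomlin. DeepReach: A deep learning approach to high-dimensional reachability. In \emph{Proc. ICRA}, 2021.
\bibitem{care} P.~Solanki, N.~Vertovec, Y.~Schnitzer, J.~Van Beers, C.~de Visser, and A.~Abate. Certified Approximate Reachability (CARe): Formal error bounds on deep learning of reachable sets. arXiv:2503.23912, 2025.
\bibitem{hofgard} W.~Hofgard. Convergence guarantees for neural network-based Hamilton-Jacobi reachability. arXiv:2410.02904, 2024.
\bibitem{liu} J.~Liu. Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton-Jacobi-Bellman equations. arXiv:2603.19545, 2026.
\bibitem{prajna} S.~Prajna and A.~Jadbabaie. Safety verification of hybrid systems using barrier certificates. In \emph{Proc. HSCC}, 2004.
\bibitem{jones} M.~Jones and M.~M. Peet. Polynomial approximation of value functions and nonlinear controller design with performance bounds. arXiv:2010.06828, 2020.
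\bibitem{condr} K.~Givens, T.~T. Johnson, B.~C. Ward, and T.~Beckers. ConDR: Conservative reachability through neural Hamilton-Jacobi subsolutions. arXiv:2611.06802, 2026.
\bibitem{gim} M.~Gim, H.~J. Yang, and Y.~Kim. Certified approximation of probabilistic reachable sets via parabolic Hamilton-Jacobi-Isaacs equations. arXiv:2611.40565, 2026.
\bibitem{jimenez} R.~Jimenez et al. Low residuals, wrong value: Learning the viscosity solution of Hamilton-Jacobi-Isaacs equations with PINNs. arXiv:2610.27193, 2026.
\bibitem{esteve} C.~Esteve-Yag\"ue, R.~Tsai, and S.~Osher. When does least-squares residual minimization solve a differential equation? arXiv:2609.35716, 2026.
\bibitem{barron} E.~N. Barron, P.~Cannarsa, R.~Jensen, and C.~Sinestrari. Regularity of Hamilton-Jacobi equations when forward is backward. \emph{Indiana Univ. Math. J.}, 48, 1999.
\bibitem{bangert} V.~Bangert. Mather sets for twist maps and geodesics on tori. \emph{Dynamics Reported}, 1, 1988.
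\bibitem{herman} Y.~Liu and L.~Wang. Herman's converse KAM mechanism revisited. arXiv:2512.03313, 2025.
\bibitem{aubin} J.-P. Aubin and A.~Cellina. \emph{Differential Inclusions}. Springer, 1984.
\bibitem{krener} A.~J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control}, 12, 1974.
\bibitem{clarke} F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern, and P.~R. Wolenski. \emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.
\bibitem{yap} C.~K. Yap. Some consequences of non-uniform conditions on uniform classes. \emph{Theoret. Comput. Sci.}, 26, 1983.
\bibitem{artstein} Z.~Artstein. Stabilization with relaxed controls. \emph{Nonlinear Anal.}, 7, 1983.
\end{thebibliography}

\end{document}
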